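# STABLE AND NORMAL LIMITS IN CLUSTERING ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For heavy-tailed data, we find in every dimension the number of clusters at which the sample variation in the k-centroids problem loses its stable limit law. This threshold is an explicit power of the sample size. On the line we also obtain a new limit law at the threshold, and a normal limit and the exact rate of convergence above it.

**Key words:** Clustering analysis; k-centroids; heavy tails; stable laws; Poisson processes; quantization.

## 1 INTRODUCTION

The k-centroids criterion chooses $k$ centers so as to minimize the sum of the $p$-th powers of the distances from the data to their nearest centers. The cases $p=1$ and $p=2$ are k-medians and k-means. For $p\ge1$, a finite nonempty set $a\subset\mathbb R^d$ and a finite measure $\mu$ with a finite $p$-th moment, put

$$f(x,a)=\min_{z\in a}|x-z|^p,\qquad V_k(\mu)=\min_{\sharp a\le k}\mu f(\cdot,a),$$

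where $\mu f=\int f\,d\mu$. Let $X_1,X_2,\dots$ be independent with law $P$, and let $P_n$ be the empirical measure. We call $V_k(P_n)$ the sample variation and $V_k(P)$ the population variation.

Pollard (1981) proved that the first converges to the second. Romo (1992) considered $p=1$, fixed $k$ and an absolutely continuous $P$ with unique optimal centers. He showed that a finite moment of order $r\in[1,2)$ makes the error $o(n^{1/r-1})$ in probability. This is the stable normalization of a sum dominated by its largest terms.

Unlike a sum, however, a clustering criterion can dispose of a distant observation by placing a center on it. We therefore ask: *how many clusters does it take to remove the stable behavior, and what replaces it?*

For sums in a stable domain of attraction, Csörgő, Horváth and Mason (1986) showed that deleting $k$ extremes at each end gives a normal limit whenever $k\to\infty$ and $k/n\to0$. Clustering behaves differently, because a center spent on an outlier is lost to the rest of the data.

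We assume throughout that $P$ has a continuous positive density $h$ such that

$$h(x)/g(x)\to1\quad\text{as }|x|\to\infty,\tag{1.1}$$

where $g$ is continuous and positive on $\mathbb R^d\setminus\{0\}$, homogeneous of degree $-d-\gamma$, and $p<\gamma<2p$. Thus the loss has finite mean and infinite variance. We also assume that $k=k_n\to\infty$ and $k/n\to0$, and we study

$$D_n=n^{1-p/\gamma}\big(V_k(P_n)-V_k(P)\big).$$

Theorem 1 shows that $D_n-ED_n$ converges to the stable law of index $\gamma/p$ given by the one-center sum if and only if

$$k=o\big(n^{(1-p/\gamma)\,d/(d+p)}\big).$$

It also gives the order of the variance for larger $k$. Theorem 2 treats the remaining cases on the line. At the threshold the limit is a functional of a Poisson process, neither stable nor normal. Above it the fluctuations are normal, but they are smaller than the bias, and

$$V_k(P)-V_k(P_n)\sim\text{const}\cdot k^{-p}(k/n)^{(\gamma-p)/(p(1+\gamma))}\quad\text{in probability}.\tag{1.2}$$

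For example, for k-means and Student's law with three degrees of freedom, the threshold is $n^{1/9}$. The error is of order $n^{-1/3}$ below it and $k^{-2}(k/n)^{1/8}$ above it. For $d\ge2$ we do not identify the limit laws at or above the threshold.

Most earlier work gives bounds rather than limit laws. For worst-case bounds, see Bartlett, Linder and Lugosi (1998) and *Optimal rates for learning k-means* (arXiv:2612.45100). For unbounded data, see Graf and Luschgy (2002), Bachem et al. (2017) and Liu and Pagès (2020).

Three papers are closer to our question. Blanchard, Jaffe and Zhivotovskiy (2025) showed that outliers can capture centers for fixed $k$ when the population variation is infinite. Pagès and Sagna (2012) studied how far the optimal population centers reach as $k$ grows. Del Barrio, Giné and Matrán (1999) obtained limit laws under stable normalization for the Wasserstein distance on the line. We know of no earlier limit law for the sample variation with heavy tails and growing $k$.

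We now fix notation and recall some tools. Zador's theorem (Graf and Luschgy (2000), Theorem 6.2) states that if $\mu$ has a density $\varphi$ and a moment of order greater than $p$, then

$$j^{p/d}V_j(\mu)\to Q_{p,d}\Big(\int\varphi^{d/(d+p)}\Big)^{(d+p)/d},\qquad 0<Q_{p,d}<\infty.$$

Let $Z$ be this limit for $\mu=P$, and define

$$b=n^{1/\gamma},\quad \lambda=\tfrac pd\,Znk^{-1-p/d},\quad \ell=\lambda^{1/p},\quad R=(n\ell^d)^{1/(d+\gamma)},\quad m=nR^{-\gamma}=(R/\ell)^d.$$

Here $b$ is the size of the largest observation and $\lambda$ is the value of one more center. Beyond radius $R$ the observations are typically at least $\ell$ apart, and there are about $m$ of them. Note that $\lambda=o(n)$ and $R\to\infty$. With

$$\kappa_n=\big(\tfrac pd\,Zn^{1-p/\gamma}\big)^{d/(d+p)},\qquad t_n=k/\kappa_n,$$

we have

$$\tau_n:=\lambda/b^p=t_n^{-1-p/d},\qquad m=t_n^{\gamma(d+p)/(p(d+\gamma))}.\tag{1.3}$$

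Write $\xi_n=nP_n$, so that $D_n=b^{-p}(V_k(\xi_n)-V_k(nP))$. Closed balls are denoted by $B(x,r)$ and $L^q$ norms by $\|\cdot\|_q$. Positive constants $c,C$ may change from line to line, and inequalities are meant for large $n$. By (1.1), $h(x)\asymp(1+|x|)^{-d-\gamma}$.

Let $\Pi$ be a Poisson process with intensity $\nu(dy)=g(y)\,dy$. The classical stable limit theorem gives

$$b^{-p}\int|x|^p\,d(\xi_n-nP)\ \Rightarrow\ Y_0:=\lim_{\varepsilon\to0}\int_{|y|>\varepsilon}|y|^p\,d(\Pi-\nu),\tag{1.4}$$

where $Y_0$ is stable of index $\gamma/p\in(1,2)$. The law of $\xi_n$ restricted to a set $A$ is within $P(A)$, in total variation, of the Poisson process with the same intensity (Barbour and Hall (1984)).

Let $W$ be a symmetric function of $X_1,\dots,X_n$ and $W'$ a function of $X_1,\dots,X_{n-1}$. For square integrable $W$, orthogonal projection and the inequality of Efron and Stein (1981) give

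$$n\operatorname{Var}E(W\mid X_n)\le\operatorname{Var}W\le nE(W-W')^2.\tag{1.5}$$

For integrable $W$ and $\phi(s)=\sqrt{1+s^2}-1\asymp\min(s^2,|s|)$, we also have

$$E\phi(W-EW)\le Cn\,E\phi(W-W').\tag{1.6}$$

To see this, apply $\phi(u+v)\le\phi(u)+\phi'(u)v+C\phi(v)$ along the Doob martingale of $W$. Its $i$-th increment is a conditional expectation of the change in $W$ when $X_i$ is resampled. By Jensen's inequality and symmetry, that increment contributes at most $CE\phi(W-W')$.

Finally, for a set $A$ of diameter $\delta$ and a signed measure $\mu$, let

$$[\mu]_A=\sup\Big\{\Big|\int_A\varphi\,d\mu\Big|:\ |\varphi|\le\delta^p,\ \operatorname{Lip}\varphi\le\delta^{p-1}\text{ on }A\Big\}.$$

Take $\alpha=1/2$ if $d=1$, and any $\alpha\in(1-1/d,1)$ if $d\ge2$. For $N$ observations from any law on the unit ball, the mean Wasserstein distance of order one between the empirical and the true law is at most $CN^{\alpha-1}$ (Fournier and Guillin (2015), Theorem 1). Conditioning on $N=\xi_n(A)$ and using $E|N-EN|\le2(EN)^\alpha$, we obtain

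$$E[\xi_n-nP]_A\le C\delta^p\,(nP(A))^\alpha.\tag{1.7}$$

## 2 Results

Both theorems rest on estimates of two quantities: the gain from one more center,
$$\Lambda_j(\mu)=V_j(\mu)-V_{j+1}(\mu),$$
and the cost of one more observation. We establish these first. In the following lemma, the deletion argument is that of Chrobak, Kenyon and Young (2006), and (ii) is a form of the micro-macro inequality of Graf, Luschgy and Pagès (2012).

**Lemma 1.** (i) For every $\mu$ and $j\ge1$,
$$\frac{V_j(\mu)-V_{2j}(\mu)}{2j}\le\Lambda_j(\mu)\le\frac{2\cdot3^p}{j}\,V_{\lceil j/2\rceil}(\mu).$$

(ii) Suppose that no additional center lowers $\mu f(\cdot,a)$ by more than $\Lambda$. Then $f(x,a)\le\Lambda$ whenever $\mu\{x\}\ge1$. Moreover, whenever $\mu(B(x,r))>0$,
$$f(x,a)\le C\big(r^p+\Lambda/\mu(B(x,r))\big).\tag{2.1}$$

**Proof.** (i) If $a$ and $a'$ are optimal for $j$ and $2j$ centers, then
$$V_j-V_{2j}\le\sum_{z\in a'}\mu\big(f(\cdot,a)-|\cdot-z|^p\big)_+\le2j\Lambda_j.$$

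For the upper bound, let $a$ and $a'$ be optimal for $j+1$ and $\lceil j/2\rceil$ centers, with $\sharp a=j+1$. For each point of $a'$ mark a nearest point of $a$, and let $a''$ be the marked set. Then $\operatorname{dist}(x,a'')\le\operatorname{dist}(x,a)+2\operatorname{dist}(x,a')$, so $\mu f(\cdot,a'')\le3^pV_{\lceil j/2\rceil}$. At least $j/2$ centers are unmarked, and the cluster of one of them carries at most a fraction $2/j$ of this integral. Delete that center and reassign its cluster to $a''$.

(ii) Add the center $x$. The first claim is immediate. If $\operatorname{dist}(x,a)>4r$, the gain is at least $(3^p-1)4^{-p}f(x,a)\,\mu(B(x,r))$, which gives (2.1). ∎

**Lemma 2.** If $j\to\infty$ and $j/n\to0$, then $j^{p/d}V_j(P_n)$ is eventually bounded in $L^8$ and tends to $Z$ in probability.

**Proof.** Let $a$ be optimal for $V_{j-9}(P)$. Put $U_i=f(X_i,a)$ and $M=nEU_1\le Cnj^{-p/d}$, and let $s\ge1$. The probability that ten of the $U_i$ exceed $sM$ is at most $s^{-10}$. Otherwise, using the nine spare centers,
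$$V_j(\xi_n)\le sM\Sigma,\qquad \Sigma=\sum_i\min\big(1,U_i/(sM)\big).$$
Since $E\Sigma\le1/s$, we have $Es^\Sigma\le e^{(s-1)E\Sigma}\le e$. Hence $\Pr\{V_j(\xi_n)>10sM\}\le4s^{-10}$, which proves the moment bound.

Since $EV_j(P_n)\le V_j(P)$, it remains to prove a lower bound in probability. Fix a cube $K$ and $\delta>0$. To an optimal set for $P_n$ add a regular grid in $K$ with $(1+o(1))\delta j$ points, and call the result $a$. Divide $K$ into $N$ equal cubes $K_i$, where $j=o(N)$ and $N=o(n)$.

On $K$ the function $j^{p/d}f(\cdot,a)$ is bounded by a constant, and its oscillation on each $K_i$ is uniformly $o(1)$. Also $E\sum_i|P_n(K_i)-P(K_i)|\le\sqrt{N/n}$. Therefore
$$j^{p/d}V_j(P_n)\ge j^{p/d}V_{\lfloor(1+2\delta)j\rfloor}(P|_K)-o_P(1).$$
Apply Zador's theorem, and then let $\delta\to0$ and $K\uparrow\mathbb R^d$. ∎

Observe that $V_j(\xi_{n-1})\le V_j(\xi_{n-1}+\delta_x)\le V_{j-1}(\xi_{n-1})$. Let $\mu$ be any of
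$$nP,\qquad\xi_n,\qquad\xi_{n-1},\qquad\xi_{n-1}+\delta_x.\tag{2.2}$$
The two lemmas then give, for $j\in\{k-1,k\}$ and uniformly in $x$,
$$\|\Lambda_j(\mu)\|_8\le C\lambda,\qquad\Pr\{c_1\lambda\le\Lambda_j(\mu)\le C_1\lambda\}\to1.\tag{2.3}$$

Next we bound the cost of an observation at $x$,
$$\Delta(x)=V_k(\xi_{n-1}+\delta_x)-V_k(\xi_{n-1}).$$

**Proposition 1.** We have $\|\Delta(x)\|_4\le C(1+|x|)^p$. If $\liminf t_n>0$, then also
$$\|\Delta(x)\|_4\le C\lambda\min\Big(1,\frac{1+|x|}{R}\Big)^p.\tag{2.4}$$

**Proof.** If $a$ is optimal for $\xi_{n-1}$, then $0\le\Delta(x)\le\min(f(x,a),\Lambda_{k-1}(\xi_{n-1}))$. With $N=\xi_{n-1}(B(x,r))$, (2.1) gives
$$\Delta(x)\le C\Big(r^p+\frac{\Lambda_{k-1}(\xi_{n-1})+\Lambda_k(\xi_{n-1})}{1+N}\Big).$$
A binomial variable satisfies $\|(1+N)^{-1}\|_8\le C/(1+EN)$. By (2.3) and Hölder's inequality,
$$\|\Delta(x)\|_4\le C\Big(r^p+\frac{\lambda}{1+nP(B(x,r))}\Big).$$
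The choice $r=1+|x|$ proves the first claim.

For the second, put $u=(1+|x|)/R$. If $u\ge1$, take $r=0$. If $u<1$, take $r=\ell u$. Since $m$ is bounded below, $\ell\le CR$ and $r\le C(1+|x|)$. Hence
$$nP(B(x,r))\ge cn(\ell u)^d(uR)^{-d-\gamma}=cu^{-\gamma},$$
and the bound is at most $C\lambda(u^p+u^\gamma)\le C\lambda u^p$. ∎

To center at the population variation, we need an estimate that is uniform in the centers.

**Proposition 2.** Suppose that $\gamma(d-1)<pd$, so that we may choose $\alpha<p/\gamma$ in (1.7). For each $s\ge1$ there is a random variable $G(s)$ with $EG(s)\le Cn^\alpha s^{p-\gamma\alpha}$ such that, for all $a$,
$$\Big|\int_{B(0,s)}f(\cdot,a)\,d(\xi_n-nP)\Big|\le(1+f(0,a))\,G(s).$$

**Proof.** Use the radii $s2^{-i}$ to divide $B(0,s)$ into annuli and a central ball with radius in $(1/2,1]$. On each piece $A$ we have $\operatorname{dist}(x,a)\le(1+\operatorname{dist}(0,a))\operatorname{diam}A$. We may therefore take $G(s)=C\sum_A[\xi_n-nP]_A$. By (1.7), its mean is at most $Cn^\alpha\sum_{i\ge0}(s2^{-i})^{p-\gamma\alpha}$. ∎

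We can now locate the threshold.

**Theorem 1.** Let $d\ge1$.

(i) If $t_n\to0$, then $D_n-ED_n\Rightarrow Y_0$. If moreover $\gamma(d-1)<pd$, which always holds for $d\le2$, then $D_n\Rightarrow Y_0$.

(ii) If $\liminf t_n>0$, then $\operatorname{Var}D_n\asymp\tau_n^2m$, which is a negative power of $t_n$.

Consequently, $D_n-ED_n\Rightarrow Y_0$ if and only if $k=o(\kappa_n)$.

**Proof.** (i) We first show that no center reaches the largest observations. Let $\mu$ be one of the measures (2.2), with $x=by$ for a fixed $y$, and let $a$ be optimal for $V_k(\mu)$. We claim that
$$f(0,a)=O_P(1),\qquad\max_{z\in a}|z|=o_P(b).\tag{2.5}$$

The first assertion follows from (2.3) and (2.1), applied to $B(0,1)$. Given $\varepsilon>0$, we may thus assume that some center $z_0$ has $|z_0|\le\varepsilon b/3$. If another center has $|z|>\varepsilon b$, its cluster lies in $\{|w|\ge\varepsilon b/3\}$. Reassigning this cluster to $z_0$ gives
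$$\Lambda_{k-1}(\mu)\le2^p\int_{|w|\ge\varepsilon b/3}|w|^p\,d\mu(w).$$
The right side is $O_P(b^p)$, whereas $\lambda/b^p\to\infty$. By (2.3), this event has probability tending to zero, which proves (2.5).

If $a$ and $a'$ are optimal for $\xi_{n-1}$ and $\xi_{n-1}+\delta_x$, then $f(x,a')\le\Delta(x)\le f(x,a)$. Hence $b^{-p}\Delta(by)\to|y|^p$ in probability, and in $L^1$ by Proposition 1. Apply (1.6) to $W=b^{-p}(V_k(\xi_n)-\sum_i|X_i|^p)$:
$$E\phi(W-EW)\le Cn\int E\phi\big(b^{-p}(\Delta(x)-|x|^p)\big)\,h(x)\,dx.$$
The unit ball contributes at most $Cnb^{-2p}\to0$. Elsewhere substitute $x=by$. The new integrand, including the factor $n$, tends to zero and is dominated by the integrable function $C\min(|y|^{2p},|y|^p)|y|^{-d-\gamma}$. So $W-EW\to0$ in probability, and (1.4) gives the first conclusion.

For the second, note that $b^pD_n$ lies between the values of $(\xi_n-nP)f(\cdot,a)$ at optimal sets for $\xi_n$ and for $nP$. For either set consider
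$$\int\big(f(x,a)-|x|^p\big)\,d(\xi_n-nP)(x).$$
By (2.5), the part outside $B(0,\varepsilon b)$ is $o_P(b^p)$. By Proposition 2, the part inside has absolute value at most $(2+f(0,a))G(\varepsilon b)$, where $EG(\varepsilon b)\le C\varepsilon^{p-\gamma\alpha}b^p$. Let $\varepsilon\to0$ and use (1.4).

(ii) By (1.5), (2.4) and $\gamma<2p$,
$$\operatorname{Var}V_k(\xi_n)\le C\lambda^2n\int\min\Big(1,\frac{1+|x|}R\Big)^{2p}h(x)\,dx\le C\lambda^2m.\tag{2.6}$$

For the lower bound put $\psi(x)=E\Delta(x)$. On the unit ball, $\psi=o(\lambda)$ by (2.4). Now let $|x|\ge MR$, where $M$ is a large constant. Since $\ell\le CR$, with probability at least $1/2$ no point of $\xi_{n-1}$ lies within $2C_1^{1/p}\ell$ of $x$.

By Lemma 1(ii) and (2.3), with probability tending to one every atom of $\xi_{n-1}+\delta_x$ is within $C_1^{1/p}\ell$ of its optimal center. On both events $x$ forms a cluster by itself, so $\Delta(x)=\Lambda_{k-1}(\xi_{n-1})$. Thus $\psi(x)\ge c\lambda$, and (1.5) yields
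$$\operatorname{Var}V_k(\xi_n)\ge n\operatorname{Var}\psi(X_1)\ge cn\lambda^2P\{|x|\le1\}\,P\{|x|\ge MR\}\ge c\lambda^2m.$$

By (1.3) and $\gamma<2p$, the exponent of $t_n$ in $\tau_n^2m$ is negative. If $t_n\not\to0$, then $\operatorname{Var}D_n$ is therefore bounded along a subsequence. This excludes the limit $Y_0$, which has infinite variance. ∎

From now on $d=1$. We replace the constraint on the number of centers by a price $\tau>0$ for each center:
$$T_\tau(\mu)=\min_{j\ge1}\big(V_j(\mu)+\tau j\big)\quad(\mu\ne0),\qquad T_\tau(0)=0.$$
Its optimal sets satisfy Lemma 1(ii) with $\Lambda=\tau$. We use three elementary properties.

(a) $T_\tau$ is subadditive. If $\mu$ is cut at a point into a left part $\mu'$ and a right part $\mu''$, the *cost of the cut*, $T_\tau(\mu')+T_\tau(\mu'')-T_\tau(\mu)$, lies in $[0,\tau]$, because at most one center must be duplicated. For a counting measure, Lemma 1(ii) shows that a cut in a gap longer than $2\tau^{1/p}$ costs nothing.

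(b) If $\tau'/\tau$ and $d\mu'/d\mu$ lie in $[1/K,K]$, then $K^{-1}T_\tau(\mu)\le T_{\tau'}(\mu')\le KT_\tau(\mu)$.

(c) For a bounded interval $A$, optimal centers can be taken in its closure, so
$$|T_\tau(\mu|_A)-T_\tau(\mu'|_A)|\le\tau+p\,[\mu-\mu']_A.$$

Also, (2.1) on $[-1,1]$ and Proposition 2 show that, with probability tending to one, for all $\tau\le2\lambda$ and $s\ge1$,
$$\big|T_\tau(\xi_n|_{[-s,s]})-T_\tau(nP|_{[-s,s]})\big|\le CG(s).\tag{2.7}$$
Here $EG(s)\le C\sqrt n\,s^{p-\gamma/2}$.

The convexity in the next lemma is known; see Aggarwal, Schieber and Tokuyama (1994). We include the argument for general measures.

**Lemma 3.** The sequence $V_j(\mu)$ is convex. If $\tau=\Lambda_k(\mu)$ and $\tau'=\Lambda_k(\mu')$ are positive, then
$$T_{\tau'}(\mu)-T_{\tau'}(\mu')\le V_k(\mu)-V_k(\mu')\le T_\tau(\mu)-T_\tau(\mu').\tag{2.8}$$
For the measures (2.2), $\Lambda_k(\mu)/\lambda\to1$ in probability, uniformly in $x$.

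**Proof.** Let $q$ be the quantile function of $\mu$ on $(0,\mu(\mathbb R))$, and put $w(s,u)=\min_z\int_s^u|q-z|^p$. Then $V_j$ is the least sum of $w$ over partitions into $j$ intervals. For $s\le s'\le u'\le u$,
$$w(s,u')+w(s',u)\le w(s,u)+w(s',u').$$
This is clear if $s'=u'$. Otherwise let $z,z'$ be the optimal centers on the right side. If $z\le z'$, use them for the first and second terms on the left, noting that $q\ge z'$ on $(u',u)$. The case $z>z'$ is symmetric.

Take optimal partitions $(s_i)$ and $(u_i)$ with $j-1$ and $j+1$ intervals. For the least $i\ge1$ with $u_{i+1}\le s_i$, we have $s_{i-1}\le u_i\le u_{i+1}\le s_i$. The partitions
$$(s_0,\dots,s_{i-1},u_{i+1},\dots,u_{j+1}),\qquad(u_0,\dots,u_i,s_i,\dots,s_{j-1})$$
each have $j$ intervals, so $2V_j\le V_{j-1}+V_{j+1}$.

Convexity gives $V_k(\mu)=T_\tau(\mu)-\tau k$, while $V_k(\mu')\ge T_\tau(\mu')-\tau k$ always holds. This and the symmetric statement prove (2.8). Finally, $\Lambda_k$ lies between $(V_k-V_{k+i})/i$ and $(V_{k-i}-V_k)/i$. Take $i=\lfloor\delta k\rfloor$, apply Lemma 2 or Zador's theorem, and let $\delta\to0$. ∎

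At the threshold, the price of one center is as large as the whole fluctuation, so (a) is too crude. We show that a cut costs much less where the centers are dense.

**Proposition 3.** Let $J=[\varepsilon/2,2\varepsilon]$ and $\theta=(\gamma-p)/(1+p)$. For bounded $\tau$, the cost of cutting $\mu$ at $\varepsilon$ is at most $C(\varepsilon^\theta+[\mu-\nu]_J)$. The symmetric statement holds at $-\varepsilon$.

**Proof.** By (a), we may assume that $\varepsilon$ and $\eta=[\mu-\nu]_J$ are small. Let $a$ be optimal for $T_\tau(\mu)$. Put $r=\varepsilon^{1+\theta}$, so that $r^{1+p}=\varepsilon^{1+\gamma}$, and $J'=[0.6\varepsilon,1.9\varepsilon]$.

For $x\in J'$, the function $\varphi(w)=\varepsilon^{p-1}(r-|w-x|)_+$ is admissible in $[\cdot]_J$, and $\nu\varphi\ge c(\varepsilon/r)^{p-1}\ge c$. Thus $\mu\varphi\ge\nu\varphi/2$ and $\mu(B(x,r))\ge cr^{-p}$. By (2.1), every point of $J'$ is within $Cr$ of $a$. In particular, the two consecutive centers surrounding $\varepsilon$ are within $Cr$ of it, and their midpoint is $\varepsilon+s$ with $|s|\le Cr$.

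Fix a smooth function $\chi$ supported in $[0.7,1.8]$ and equal to one on $[0.9,1.1]$. Put
$$v(x)=s\chi(x/\varepsilon),\qquad a_\pm=\{z\pm v(z):z\in a\}.$$
The maps $x\mapsto x\pm v(x)$ are increasing. The set $a_-$ has a cluster boundary at $\varepsilon$, and $f(\cdot,a_\pm)=f(\cdot,a)$ outside $J'$.

For $x\notin a$, let $z$ be its nearest center and put $\rho(x)=(v(x)-v(z))/(x-z)$. A change of variables gives
$$\int_{J'}f(\cdot,a_\pm)\,d\nu\le\int_{J'}f(x,a)\,(1\pm\rho)^p(1\pm v')(1\pm v/x)^{-1-\gamma}\,d\nu(x).$$
Here $\rho$, $v'$ and $v/x$ are $O(r/\varepsilon)$, and $\int_{J'}f(\cdot,a)\,d\nu\le Cr^p\varepsilon^{-\gamma}=C\varepsilon/r$. When we add the two inequalities, the first order terms cancel. Replacing $\nu$ by $\mu$ on $J$ introduces an error of at most $C\eta$. Hence
$$\mu f(\cdot,a_+)+\mu f(\cdot,a_-)-2\mu f(\cdot,a)\le C(r/\varepsilon+\eta).$$
By optimality, $\mu f(\cdot,a_+)\ge\mu f(\cdot,a)$. So $a_-$ is within $C(\varepsilon^\theta+\eta)$ of being optimal, and none of its clusters crosses the cut. ∎

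We now give the limits at and above the threshold. A superscript $\varepsilon$ on a measure denotes restriction to $\{|y|>\varepsilon\}$. The use of add-one costs to prove normality follows Penrose and Yukich (2001).

**Theorem 2.** Let $d=1$.

(i) Suppose that $t_n\to t\in(0,\infty)$, and put $\tau=t^{-1-p}$. As $\varepsilon\to0$, the variables
$$Y_t^\varepsilon=T_\tau(\Pi^\varepsilon)-T_\tau(\nu^\varepsilon)$$
converge in law to a variable $Y_t$, and $D_n\Rightarrow Y_t$. This limit is nondegenerate, has finite variance and is not normal.

(ii) Suppose that $t_n\to\infty$. There are $\sigma,\beta\in(0,\infty)$, depending only on $p$ and $g$, such that
$$\frac{D_n-ED_n}{\tau_n\sqrt m}\Rightarrow N(0,\sigma^2),\qquad\frac{D_n}{\tau_nm}\to-\beta\quad\text{in probability}.$$
In particular, (1.2) holds.

**Proof.** (i) Let $\mu_n$ and $\nu_n$ be the images of $\xi_n$ and $nP$ under $x\mapsto x/b$. By Lemma 3, $D_n$ lies between two values of $T_{\tau'}(\mu_n)-T_{\tau'}(\nu_n)$, each with $\tau'\to\tau$ in probability.

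Cut both measures at $\pm\varepsilon$. By (1.1), $d\nu_n/d\nu\to1$ uniformly on $\{|y|\ge\varepsilon/2\}$. Proposition 3 and (1.7) bound the costs of the cuts, and (2.7) with $s=\varepsilon b$ bounds the difference of the central parts. These bounds are uniform in $\tau'$ near $\tau$. By subadditivity, they remain valid when the two outer parts are joined into one measure. Using (b) to replace $\tau'$ by $\tau$ there, we obtain
$$\big|D_n-T_\tau(\mu_n^\varepsilon)+T_\tau(\nu^\varepsilon)\big|\le H_{n,\varepsilon}+o_P(1),\qquad EH_{n,\varepsilon}\le C(\varepsilon^\theta+\varepsilon^{p-\gamma/2}).$$

The law of $\mu_n^\varepsilon$ tends to that of $\Pi^\varepsilon$ in total variation. Hence the upper limit in $n$ of the Prokhorov distance between the laws of $D_n$ and $Y_t^\varepsilon$ tends to zero with $\varepsilon$. Completeness of this metric gives both convergence statements. Theorem 1(ii) and Fatou's lemma give $\operatorname{Var}Y_t<\infty$.

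It remains to exclude normal and degenerate laws. Put $K=2+2\tau^{1/p}$. Let $A_j$ be the event that $\Pi$ has one point in each interval $[iK,iK+1]$, $1\le i\le j$, and no other point outside $[-1,1]$. Then $\Pr(A_0)>0$, and $\Pr(A_j)\ge e^{-Cj\log j}$ for $j\ge2$.

By (a), for $\varepsilon<1$ the law of $Y_t^\varepsilon$ given $A_j$ is its law given $A_0$, shifted by $j\tau$. The laws given $A_0$ are tight as $\varepsilon\to0$. So there is $M$ such that
$$\Pr\{Y_t\ge j\tau-M\}\ge\tfrac12e^{-Cj\log j}\qquad(j\ge2).$$
No normal or degenerate law has such a tail.

(ii) Fix a small $\varepsilon$ and a large $L$, and let $S=\{\varepsilon\le|y|\le1/\varepsilon\}$. Call *blocks* the intervals $I=[iL\ell,(i+1)L\ell)$ contained in $RS$. Since $R/\ell=m\to\infty$, the rest of the line consists of a central interval inside $[-2\varepsilon R,2\varepsilon R]$ and two half-lines inside $\{|x|\ge R/(2\varepsilon)\}$. Put
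$$W=\sum_IT_\lambda(\xi_n|_I).$$

*The sum over blocks.* Let $U_L(\rho)$ be the value of $T_1$ at a Poisson process of rate $\rho$ on $[0,L]$. Since $P(RS)\to0$, we may replace the sample on the blocks by a Poisson process. In units of $\ell$, its rate at $Ry$ is $n\ell h(Ry)$, which tends to $g(y)$ uniformly on $S$.

The terms of $W/\lambda$ are then independent, and each is bounded by a Poisson variable with bounded mean. Riemann sums and Lyapunov's theorem give
$$\frac W{\lambda m}\to\frac1L\int_SEU_L(g(y))\,dy\quad\text{in probability},\tag{2.9}$$
$$\frac{W-EW}{\lambda\sqrt m}\Rightarrow N(0,\sigma_{\varepsilon,L}^2),\qquad\sigma_{\varepsilon,L}^2=\frac1L\int_S\operatorname{Var}U_L(g(y))\,dy.\tag{2.10}$$
In (2.10) we may center at the mean for the original sample. Indeed, one observation changes $W$ by at most $\lambda$, and only if it falls in a block. So (1.5) gives $\operatorname{Var}W\le C_\varepsilon\lambda^2m$, which supplies uniform integrability.

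*Normality.* Let $\Delta^W(x)$ be the increase in the sum over blocks when $x$ is added to $\xi_{n-1}$. By (1.5),
$$\operatorname{Var}\big(V_k(\xi_n)-W\big)\le n\int E\big(\Delta(x)-\Delta^W(x)\big)^2h(x)\,dx.$$
Off the blocks $\Delta^W=0$, and (2.4) bounds the contribution by $C(\varepsilon^{2p-\gamma}+\varepsilon^\gamma)\lambda^2m$.

Call $x\in I$ *shielded* if, on each side of $x$, the block $I$ contains an interval of length $3\ell$ with no point of $\xi_{n-1}$. Let $\zeta$ be the part of $\xi_{n-1}$ between two such intervals. For $\tau\le4\lambda/3$, (a) shows that adding $x$ increases both $T_\tau(\xi_{n-1})$ and $T_\tau(\xi_{n-1}|_I)$ by
$$T_\tau(\zeta+\delta_x)-T_\tau(\zeta).$$
This is Lipschitz in $\tau$, with constant $1+\xi_{n-1}(I)=O_P(1)$. Lemma 3 therefore gives $\Delta(x)-\Delta^W(x)=o_P(\lambda)$ on the shielded event, uniformly in $x$. Both costs are $O(\lambda)$ in $L^4$, so
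$$E\big(\Delta(x)-\Delta^W(x)\big)^2\le\lambda^2\big(o(1)+C\Pr\{x\text{ is not shielded}\}^{1/2}\big).$$

By Poisson approximation, the last probability is at most $C_\varepsilon\exp(-c_\varepsilon\operatorname{dist}(x,\partial I)/\ell)+o(1)$. Integrating over the blocks, we get
$$\limsup_n\frac{\operatorname{Var}(V_k(\xi_n)-W)}{\lambda^2m}\le C(\varepsilon^{2p-\gamma}+\varepsilon^\gamma)+\frac{C_\varepsilon}L.$$
Let $\varepsilon\to0$, with $L=L(\varepsilon)$ growing fast enough that the right side vanishes. By the triangle inequality for standard deviations, together with (2.6) and (2.10), $\sigma_{\varepsilon,L}$ converges to some $\sigma$, and the asserted normal limit holds. The lower bound in Theorem 1(ii) gives $\sigma>0$. For this last step, note that $\operatorname{Var}W/(\lambda^2m)\to\sigma_{\varepsilon,L}^2$ also for the original sample: its law on the blocks has bounded density with respect to the Poisson law, under which the normalized fourth moments are bounded.

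*The rate.* By Lemma 3, $V_k(nP)-V_k(\xi_n)$ lies between two values of $T_\tau(nP)-T_\tau(\xi_n)$, each with $\tau/\lambda\to1$ in probability. Cut both measures at the ends of the blocks. By (a), this costs at most $C\lambda m/(\varepsilon L)$. We estimate the two remaining regions uniformly in $\tau\le2\lambda$.

On the half-lines, the sample term is at most $\tau$ times the number of points, and this number has mean at most $Cm\varepsilon^\gamma$. By scaling and Zador's theorem for $\nu$ restricted to $\{|y|>1\}$, the population term is at most
$$C\big(\lambda j+n(R/\varepsilon)^{p-\gamma}j^{-p}\big)\qquad\text{for every }j\ge1.$$
Since $nR^{p-\gamma}=\lambda m^{1+p}$, the choice $j=\lceil m\varepsilon^\theta\rceil$ gives $C\lambda m\varepsilon^\theta$.

Cut the central interval further at the points $\pm x_i$, where
$$x_i=R(i/m)^{1/\omega}\quad(i\ge1),\qquad\omega=\frac{2p-\gamma}{2p+1}.$$
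There are at most $Cm\varepsilon^\omega$ pieces. For a piece $A\subset\pm[x_i,x_{i+1}]$, (1.7) gives
$$E[\xi_n-nP]_A\le C(x_i/i)^p\,(nx_i^{-\gamma}/i)^{1/2}=C\lambda,$$
and we apply (c). For $[-x_1,x_1]$ use (2.7) if $x_1\ge1$, and (c) otherwise. The mean of the resulting bound is again $O(\lambda)$, because $\sqrt n\,x_1^{p-\gamma/2}=\lambda$. Including the cuts, the central interval contributes an error bounded by a variable with mean at most $C\lambda m\varepsilon^\omega$.

On the blocks use (b) and (2.9). Write $u_L(\rho)=T_1(\rho\,dx|_{[0,L]})$ and
$$\beta_{\varepsilon,L}=\frac1L\int_S\big(u_L(g(y))-EU_L(g(y))\big)\,dy.$$
We have shown that
$$\Big|\frac{V_k(nP)-V_k(\xi_n)}{\lambda m}-\beta_{\varepsilon,L}\Big|\le H+o_P(1),\qquad EH\le C\Big(\varepsilon^\theta+\varepsilon^\omega+\frac1{\varepsilon L}\Big).$$
It follows that $\beta_{\varepsilon,L}$ has a finite limit $\beta$ as $\varepsilon\to0$ and $\varepsilon L\to\infty$, and that the ratio tends to $\beta$ in probability.

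Finally, $EU_L(\rho)\le u_L(\rho)$ by using the population centers, and $EU_L(\rho)\le\rho L$ by giving each point its own center. Equal intervals are optimal for a uniform measure, so
$$u_L(\rho)=\min_{j\ge1}\Big(j+\frac{\rho L^{p+1}}{(p+1)(2j)^p}\Big)\ge cL\rho^{1/(p+1)}.$$
Therefore $\beta\ge\int(cg^{1/(p+1)}-g)_+\,dy$, which is positive because $g$ vanishes at infinity. Substituting the values of $\lambda$ and $m$ in $\beta\lambda m/n$ gives (1.2). ∎
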